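\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Bel}{\mathcal B}
\newcommand{\Ot}{\widetilde O}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Regret}{Regret}

\title{\textbf{Low-Rank Bellman Shifts Suffice for Transfer in Online RL}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the regret of online reinforcement learning (RL) can depend on the complexity of the shift between tasks, rather than on the tasks themselves, when nothing about the shift is known. A learner plays $N$ episodes in each of $M$ linear MDPs of dimension $d$ and horizon $H$. Both rewards and transitions vary across tasks. The family has \emph{aligned rank} $k$ if the Bellman backups of any one continuation value span at most $k$ dimensions. This span may move with the continuation value, so the tasks need not share a low-dimensional representation.

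We give an algorithm that does not know $k$ and has regret per task
\[
\Ot\Big(H^2\min\big\{d,\;k(1+d^7/M)^{1/4}\big\}\sqrt N+H^5d^4\Big).
\]
It needs no density ratios, coverage, task diversity or generative model. With polynomially many tasks the leading term scales as $k\sqrt N$, which is optimal even when the structure is known. The leading term never exceeds the single-task rate $d\sqrt N$. We also show that alignment cannot be dropped: optimal $Q$-functions lying in a known space of dimension $O(\log d)$ can still force regret $\Omega(\sqrt{dN})$ per task, however many tasks there are.
\end{abstract}

\section{Introduction}

An agent that serves many users, or controls many machines, faces decision problems that are complicated but differ in only a few ways. It should pay once for what they have in common, and pay in each task only for what is different.

Chen, Zhang, Chai and Yan \cite{chen2026} proposed one-step Bellman alignment as the route to this goal. They relabel source transitions with the continuation value of the target, and learn the remaining discrepancy in a small function class. Their regret bound assumes that this class is known, that the source data cover the state-action space, and that the ratio of target to source transition densities can be estimated accurately. The last assumption sets aside the cost of learning a change in dynamics. The first sets aside the cost of discovering how the tasks are related.

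We remove all three assumptions for linear MDPs. The main difficulty comes from transitions. Consider grid worlds that differ only in the probability that a move fails. One number describes each task. Yet the difference between two Bellman backups depends on the continuation value, and as that value varies the differences fill a space of dimension $|\mathcal S|-1$. There is no small shared representation to learn. Each task needs the subspace belonging to its own value function, and the other tasks may visit different states.

We show that these moving subspaces can be learned online, and that their accuracy can be certified from data.

\textbf{Contributions.}

(i) \emph{Conceptual:} We introduce the aligned rank. It covers low-rank reward shifts, shared representations, and dynamics that depend on a few hidden parameters. We prove that the corresponding condition on optimal values is insufficient (Theorem~\ref{thm:lower}).

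(ii) \emph{Algorithmic:} We give a two-stage $Q$-learning method. The first stage finds a subspace for each task from relabeled data and tests it. The second estimates the task within that subspace.

(iii) \emph{Theoretical:} We prove that polynomially many tasks remove the ambient dimension from the leading term of the regret, without knowledge of the rank (Theorem~\ref{thm:main}). No bound depends on the number of states or actions.

\subsection{Related Work and Distinctions}

\textbf{Multitask RL.}
The closest result is due to Hu et al.\ \cite{hu2021}. For tasks sharing one $k$-dimensional representation they obtain regret of order $\sqrt{dkN}+d\sqrt{kN/M}$ per task, and a lower bound $k\sqrt N+d\sqrt{kN/M}$. Their upper bound keeps a factor $\sqrt d$ as $M\to\infty$, and so does its extension in \cite{lu2022}. We remove this factor for linear MDPs, and allow families with no shared representation. They also treat inherent Bellman error and adversarial action sets, which we do not. For bandits, the leading term $k\sqrt N$ is known on ellipsoidal action sets \cite{yang2021,duong2024}; see also \cite{duong2026}. Guo and Moothedath \cite{guo2026} study linear MDPs with low-rank rewards. Representation transfer in \cite{agarwal2023,sam2024} uses generative access to the sources.

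\textbf{Transfer under task shift.}
We take the relabeling of transitions from \cite{chen2026}, but use no change of measure. Other recent work treats shifts that are small in size \cite{zhang2026}, whereas ours may be large. Hidden-parameter MDPs were introduced in \cite{doshi2016}, and finitely many separated task types were analyzed in \cite{brunskill2013}. If each task is a linear combination of $k$ \emph{known} models, the problem is a linear mixture MDP \cite{modi2020,ayoub2020}, with minimax regret of order $k\sqrt N$ \cite{zhou2021}. We attain this leading term when the models are unknown.

\textbf{Techniques.}
Our structural lemma is Flanders' argument for spaces of matrices of bounded rank \cite{flanders1962}. Products of estimates from independent samples are used in meta-learning of regressions \cite{kong2020}. Our exploration routine adapts first-order optimism \cite{wagenmaker2022} and rarely updated weighted regression \cite{he2023}. The induction over phases follows \cite{agarwal2014,simchi2022}. The lower bound modifies constructions from \cite{weisz2021,wang2021}.

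\section{Transferability via Aligned Rank}

\subsection{Problem Setup}

There are $M$ episodic MDPs with horizon $H$ and finite, arbitrarily large, spaces $\mathcal S$ and $\mathcal A$. Task $m$ has an initial distribution, mean rewards $r^{(m)}_h\in[0,1/H]$ and transitions $P^{(m)}_h$, all unknown. Observed rewards have $1$-sub-Gaussian noise. Write $z=(s,a)$ and
\[
\Bel^{(m)}_hV=r^{(m)}_h+P^{(m)}_hV,\qquad V:\mathcal S\to[0,1],
\]
with $P_H^{(m)}V=0$.

Each task is a linear MDP \cite{jin2020}. For a known feature map $\phi(z)\in\R^d$ with $\|\phi\|\le1$, both $r^{(m)}_h$ and $P^{(m)}_hV$ are linear in $\phi$, with coefficients of norm at most $\sqrt d$. Hence
\[
\Bel^{(m)}_hV=\phi^\top\theta^{(m)}_h(V),\qquad \|\theta^{(m)}_h(V)\|\le2\sqrt d .
\]
We may assume that the features span $\R^d$, so $\theta^{(m)}_h(V)$ is unique and affine in $V$. Tabular MDPs are the case $d=|\mathcal S||\mathcal A|$.

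In each of $N$ rounds the learner plays one episode in every task, as in \cite{hu2021}. Let $g^{(m)}(\pi)\in[0,1]$ be the optimal expected return of task $m$ minus that of the policy $\pi$. The regret per task is
\[
\Regret(N)=\frac1M\,\E\sum_{m=1}^M\sum_{t=1}^N g^{(m)}\big(\pi^{(m)}_t\big).
\]
We put $\iota=\log(3dHMN)$. The letter $C$ denotes absolute constants, and $\Ot$ hides powers of $\iota$.

\subsection{Why Similar Optimal Values Are Not Enough}

It is tempting to call tasks similar when their optimal $Q$-functions lie in a small space. This compares each Bellman operator at its own continuation value. It does not remove the ambient dimension.

\begin{theorem}\label{thm:lower}
Let $d\ge3$, $H=1+\lceil\log_3d\rceil$ and $N\ge dH^2$. There is a known class of $d$-dimensional linear MDPs with identical transitions, whose optimal $Q$-functions at all steps lie in one space of dimension $O(\log d)$, with the following property. For every $M$ and every algorithm, some $M$ tasks from the class give
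\[
\Regret(N)\ge\tfrac1{25}\sqrt{(d-1)N}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}.

\subsection{Aligned Rank}

We compare the operators at a common continuation value instead. Let $\Theta_h(V)$ be the $d\times M$ matrix with columns $\theta^{(m)}_h(V)$.

\begin{definition}[Aligned rank]\label{def:rank}
The aligned rank is the least $k\ge1$ with the following property. For each $h$ there is an affine map $V\mapsto\bar\Theta_h(V)$ such that, for all $V:\mathcal S\to[0,1]$, the matrix $\bar\Theta_h(V)$ has rank at most $k$, and each of its columns is within $(MN)^{-1/2}$ of the corresponding column of $\Theta_h(V)$.
\end{definition}

Every family has $k\le d$. Taking $\bar\Theta=\Theta$ shows that
\[
k\le1+\max_{h,V}\ \dim\operatorname{span}\big\{\Bel^{(m)}_hV-\Bel^{(1)}_hV:\ m\le M\big\}.
\]
Thus $k$ is controlled by the one-step shifts alone. The following families have small aligned rank.
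\begin{itemize}
\item \textbf{Reward shift.} If transitions agree and reward differences span $k_0$ dimensions, then $k\le k_0+1$.
\item \textbf{Shared representation.} If all backups lie in one unknown space of dimension $k_0$, then $k\le k_0$.
\item \textbf{Hidden parameters.} If each pair $(r^{(m)}_h,P^{(m)}_h)$ is a linear combination of $k_0$ unknown pairs, then $k\le k_0$. The grid worlds of the introduction have $k\le2$.
\item \textbf{Smooth dependence.} Suppose $\theta^{(m)}_h(V)$ is a power series, common to all tasks, in a hidden vector $x_m\in[-1,1]^s$. If the coefficients of degree $i$ have norm at most $d\,2^{-i}$, truncating the series gives $k=O(\iota^s)$ for fixed $s$.
\end{itemize}

\subsection{The Structure of Low-Rank Shifts}

Every family of small aligned rank is, up to the tolerance in Definition~\ref{def:rank}, the sum of a shared-representation part and a hidden-parameter part.

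\begin{lemma}\label{lem:structure}
Fix $h$. There are a subspace $E_\star\subseteq\R^d$ of dimension at most $k$, vectors $w_j\in\R^k$ with $\|w_j\|\le1$, and $d\times k$ matrices $B(V)$, such that the $j$-th column of $\bar\Theta_h(V)$ equals
\[
B(V)w_j+u_j(V),\qquad u_j(V)\in E_\star .
\]
Moreover $\|B(V)\|_F$ and $\|u_j(V)\|$ are at most $3\sqrt{dM}$.
\end{lemma}

\begin{proof}
The matrices $\bar\Theta_h(V)$ form a convex set. Let $X^0$ be a member of maximal rank, and choose orthonormal bases in which $X^0=\operatorname{diag}(D,0)$ with $D$ invertible. Let $X$ be another member. The rank of $(1-t)X^0+tX$ is at most that of $D$, so for small $t>0$ its Schur complement vanishes:
\[
tX_{22}-t^2X_{21}\big((1-t)D+tX_{11}\big)^{-1}X_{12}=0 .
\]
Dividing by $t$ and letting $t\to0$ gives $X_{22}=0$.

Let $E_\star$ be the column space of $X^0$. Let the columns of $W\in\R^{M\times k}$ be an orthonormal basis of its row space, padded with zeros. Then $X(I-WW^\top)$ has its columns in $E_\star$. Take $B=XW$, and let $w_j$ be the $j$-th row of $W$. The norm bounds follow from $\|X\|_F\le3\sqrt{dM}$.
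\end{proof}

\section{Rank-Adaptive $Q$-Learning: Algorithmic Framework}

The algorithm works in phases of doubling length. Each phase recomputes all $Q$-functions backward from fresh data, using policies that the previous phase judged nearly optimal.

\textbf{Notation.} For a large absolute constant $C_1$, set
\[
\lambda=\frac1{16dM},\quad \kappa=\Big(1+\frac{d^7}M\Big)^{1/4},\quad
R_0=C_1H^3d^4\iota^3,\quad R_q=\min\{d,q\kappa\}\sqrt N+R_0 .
\]
The guesses for the rank are $\mathcal Q=\{2^i:\ i\ge0,\ 2^i\kappa<d\}\cup\{d\}$, and $R_q$ is the exploration budget for the guess $q$. We assume $R_0\le N$, since otherwise our regret bound is trivial.

\subsection{Exploration at Low Cost}

The routine $\textsc{Explore}(\chi,\Sigma_0,\tau)$ plays $n\le N$ episodes in one task to collect transitions at a given step $h$. Its arguments are a map $\chi(z)\in\R^d$ with $\|\chi\|\le1$, a matrix $\Sigma_0\succeq\lambda I$, and a scale $\tau\in[1,2dN]$. It is also given costs $c_1,\dots,c_H$ with values in $[0,1]$ and $\min_ac_j(s,a)=0$. Write $c(\pi)=\E_\pi\sum_jc_j(z_j)$.

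Suppose it plays policies $\pi_1,\dots,\pi_n$ and visits $z_{t,h}$ at step $h$ of episode $t$. Define
\begin{gather*}
\Sigma_t=\Sigma_0+\sum_{i\le t}\chi(z_{i,h})\chi(z_{i,h})^\top,\qquad
\Gamma=\log\frac{\det\Sigma_n}{\det\Sigma_0},\qquad
b=\min\big\{1,\tau\|\chi\|^2_{\Sigma_n^{-1}}\big\},\\
K=\sum_{t\le n}c(\pi_t),\qquad
\Delta=\max_\pi\big\{\E_\pi b(z_h)-c(\pi)\big\}\in[0,1].
\end{gather*}
Here $K$ is the cost paid, and $\Delta$ measures the uncertainty that a cheap policy can still reach.

\begin{lemma}\label{lem:explore}
\textsc{Explore} can be implemented so that $\E[n\Delta+K]\le8\tau\,\E\Gamma+R_0$, and so that its policies do not depend on any reward, or on any state observed after step $h$.
\end{lemma}

The routine and the proof are in Appendix~\ref{app:explore}. By the last property, the rewards and next states collected at step $h$ are independent across episodes, conditionally on the visited pairs $z_{t,h}$.

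\subsection{Backward Updates}

Fix a step $h$, and suppose the continuation values $V^m:=V^{(m)}_{h+1}$ of all tasks have been computed.

\textbf{Stage I (cross-task alignment).}
Given a guess $q$, each task $j$ calls $\textsc{Explore}(\phi,\lambda I,R_q/d)$ four times. Call $f$ returns a set $\mathcal D_{j,f}$ of step-$h$ transitions and a final matrix $\Lambda_{j,f}$. We relabel the data of task $j$ with the continuation value of each task $m$:
\[
\hat\theta^{\,m}_{j,f}=\Lambda_{j,f}^{-1}\sum_{(z,r,s')\in\mathcal D_{j,f}}\phi(z)\big(r+V^m(s')\big).
\]
Put $\Lambda_j=\big(\sum_{f=1}^4\Lambda_{j,f}^{-1}\big)^{-1}$. For a subspace $E$, let $\Pi_j(E)$ be the projection onto the orthogonal complement of $\Lambda_j^{1/2}E$, and let
\[
G_j(E)=\Lambda_j^{1/2}\Pi_j(E)\Lambda_j^{1/2},\qquad\text{so that}\qquad
x^\top G_j(E)x=\min_{y\in E}\|x-y\|^2_{\Lambda_j}.
\]

If $q=d$, we accept the guess and set $E_m=\R^d$ for all $m$. Otherwise let $p=dq$. Let $\mathcal N$ be a minimal $(5dMN)^{-1}$-net of the Frobenius ball of radius $3\sqrt{dM}$ in $\R^{d\times q}$. A \emph{hypothesis} $\psi$ consists of a matrix $A\in\mathcal N$, anchor tasks $m_1,\dots,m_{p^2}$, and matrices $B_1,\dots,B_{p^2}\in\mathcal N$. It proposes that $\col A\approx E_\star$ and $B_i\approx B(V^{m_i})$.

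For each $\psi$ and $m$, we express the effect of $V^m$ through the anchors:
\begin{equation}\label{eq:alpha}
\alpha^m\in\arg\min_{\|\alpha\|_1\le\sqrt p}\ \sum_{j=1}^M
\Big(\hat\theta^{\,m}_{j,1}-\sum_i\alpha_i\hat\theta^{\,m_i}_{j,1}\Big)^{\!\top}
G_j(\col A)
\Big(\hat\theta^{\,m}_{j,2}-\sum_i\alpha_i\hat\theta^{\,m_i}_{j,2}\Big).
\end{equation}
This gives each task a subspace of dimension at most $2q$. We score these subspaces on the other two samples:
\[
E_m(\psi)=\col A+\col\Big(\sum_i\alpha^m_iB_i\Big),\qquad
\hat L(\psi)=\sum_{m=1}^M\big(\hat\theta^{\,m}_{m,3}\big)^\top G_m\big(E_m(\psi)\big)\,\hat\theta^{\,m}_{m,4}.
\]
Let $\hat\psi$ minimize $\hat L$. We accept the guess, with $E_m=E_m(\hat\psi)$, if
\begin{equation}\label{eq:test}
\hat L(\hat\psi)\le C_2Z_q,\qquad Z_q:=\iota\big(p^2\sqrt{dM}+p^3\big),
\end{equation}
where $C_2$ is a large absolute constant.

Both criteria multiply independent estimates. Their noise therefore grows as $\sqrt M$, while a systematic error in every task grows as $M$. This lets the test detect errors far below the noise level of any one task.

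\textbf{Stage II (task-specific correction).}
Once $q$ is accepted, task $m$ makes a fifth call to \textsc{Explore}, with
\[
\chi=\phi\,\mathbf 1\Big\{\tfrac{R_q}d\|\phi\|^2_{\Lambda_m^{-1}}\le1\Big\},\qquad
\Sigma_0=\lambda I+\frac{64d}qG_m(E_m),\qquad \tau=\frac{R_q}q .
\]
This regularizer penalizes the distance to $E_m$. From the new transitions the task computes
\begin{equation}\label{eq:update}
\tilde\theta=\Sigma_n^{-1}\sum_{(z,r,s')}\chi(z)\big(r+V^m(s')\big),\qquad
Q^{(m)}_h=\operatorname{clip}_{[0,(H-h+1)/H]}\big(\phi^\top\tilde\theta\big),
\end{equation}
and sets $V^{(m)}_h(s)=\max_aQ^{(m)}_h(s,a)$.

\subsection{Algorithm Summary}

Start with all $Q^{(m)}_h$ and $V^{(m)}_h$ equal to zero, including $V^{(m)}_{H+1}$. In phase $l=0,\dots,\lfloor\log_2N\rfloor$, do the following.
\begin{enumerate}
\item Set $n=2^l$. Freeze the costs $c^{(m)}_h=\big(V^{(m)}_h-Q^{(m)}_h\big)/(80H)$ for the whole phase.
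\item For $h=H,\dots,1$, run Stage I for $q\in\mathcal Q$ in increasing order until a guess is accepted, and then run Stage II.
\end{enumerate}
All tasks make the same number of calls, so they remain synchronized. The run is cut off after $N$ episodes.

\section{Regret Analysis}

\subsection{Guarantees for the Two Stages}

Write $\theta_m=\theta^{(m)}_h(V^m)$, and let $\beta_m^2=\theta_m^\top G_m(E_m)\theta_m$ be the error of the subspace given to task $m$.

\begin{lemma}[Alignment]\label{lem:align}
Consider Stage I with $q<d$. Condition on the preceding history and on the step-$h$ pairs visited in its calls.
\begin{enumerate}
\item[(a)] If $q\ge k$, the guess is accepted with probability at least $1-1/(dMN)$.
\item[(b)] Whatever the value of $k$, we have $\E\big[\mathbf 1\{\text{accepted}\}\sum_m\beta_m^2\big]\le CZ_q$.
\end{enumerate}
\end{lemma}

For one task, let $b_f,\Delta_f,K_f$ refer to the four calls of the accepted guess when $f\le4$, and to the Stage II call when $f=5$.

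\begin{lemma}[Correction]\label{lem:correct}
There is a random number $\zeta\ge0$ such that, at every state-action pair,
\[
\big|Q^{(m)}_h-\Bel^{(m)}_hV^m\big|\le b_1+\dots+b_5+\zeta .
\]
Conditionally on the history before Stage II,
\[
\E[n\Delta_5+K_5+n\zeta]\le C\Big(\iota R_q+n\sum_{f\le4}\Delta_f+\frac{Nd\,\beta_m^2}{R_q}\Big).
\]
\end{lemma}

Apart from $R_0$, the ambient dimension enters the correction only through the product $d\beta_m^2$. By Lemma~\ref{lem:align}, the average of $\beta_m^2$ decays as $M^{-1/2}$.

\subsection{Main Regret Theorem}

\begin{theorem}\label{thm:main}
For every family of $M$ linear MDPs, with aligned rank $k$, the algorithm satisfies
\[
\Regret(N)=\Ot\Big(H^2\min\big\{d,\;k(1+d^7/M)^{1/4}\big\}\sqrt N+H^5d^4\Big).
\]
In particular, if $M\ge d^7$, then $\Regret(N)=\Ot\big(H^2k\sqrt N+H^5d^4\big)$.
\end{theorem}

The proofs of the two lemmas and the theorem are in Appendices~\ref{app:align}--\ref{app:main}.

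No such bound can hold for every individual task, because adding one unrelated task raises the rank by at most one. It does hold for a target that is statistically like its sources.

\begin{corollary}[One target]
Suppose a target and $M-1$ sources are exchangeable random MDPs, for instance i.i.d., and their aligned rank is at most $k$ almost surely. If the tasks are labeled in uniformly random order, the expected regret on the target obeys the bound of Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
By symmetry all tasks have the same expected regret.
\end{proof}

\subsection{Comparison and Regimes}

In these comparisons we suppress powers of $H$ and $\iota$.

\underline{\textit{Single-task RL.}}
The minimax rate for one linear MDP is $d\sqrt N$ for large $N$ \cite{he2023}. Our leading term never exceeds it, even when the tasks are unrelated.

\underline{\textit{Known structure.}}
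Independent $k$-dimensional linear bandits force regret of order $k\sqrt N$ per task, even if their common subspace is revealed \cite[Theorem 24.1]{lattimore2020}. So for $M\ge d^7$ our leading term is optimal in $k$ and $N$. The lower bound of \cite[Theorem 3]{hu2021} shows that order $d^2/k$ tasks are necessary to reach it.

\underline{\textit{Shared representations.}}
The upper bound of \cite{hu2021} tends to $\sqrt{dkN}$ as $M$ grows. Our leading term is smaller when $k\ll d$ and $M\gg d^5k^2$. Theirs remains the better bound for fewer tasks.

\section{Conclusion}

When the aligned Bellman backups of many tasks have low rank, the leading regret in each task is that of a $k$-dimensional problem. The learner need not know the rank, the subspaces, or how the dynamics differ.

The result has several limits. The number of tasks needed lies between $d^2/k$ and $d^7$, and we do not determine it. The additive term makes the bound useful only when $N$ is polynomially large in $d$ and $H$. Stage I searches an exponentially large set, so the guarantee is statistical. Finally, we treat finite-dimensional features, and leave general kernels open.

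\appendix

\section{Proof of Lemma~\ref{lem:explore}}\label{app:explore}

We use two standard facts \cite{abbasi2011}. First, if $A_t=A_{t-1}+x_tx_t^\top$ and $A_0\succ0$, then
\[
\sum_{t\le n}\min\big\{1,\|x_t\|^2_{A_{t-1}^{-1}}\big\}\le2\log\frac{\det A_n}{\det A_0}.
\]
Second, if $A\succeq A'\succ0$ and $\det A\le2\det A'$, then $A\preceq2A'$.

\textbf{The routine.}
Let $\gamma^2=CHd^3\iota^2$ with $C$ large, and write $\phi_{t,j}=\phi(z_{t,j})$. For $j\le h$ we maintain functions $U_j$, initially equal to $1$, and put $F_j(s)=\max_a(U_j-c_j)(s,a)$. A subscript $t$ denotes the version used in episode $t$. That episode maximizes $U_{t,j}-c_j$ at steps $j\le h$, and takes zero-cost actions afterward. For $j<h$ define
\[
D_{t,j}=I+\sum_{i\le t}\frac{\phi_{i,j}\phi_{i,j}^\top}{v_{i,j}},\qquad
x_{t,j}=\gamma\|\phi_{t,j}\|_{D_{t-1,j}^{-1}},\qquad
v_{t,j}=U_{t,j}(z_{t,j})+x_{t,j}+\frac1n .
\]
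We update before episode $t$ if $t=1$, or if one of $\det\Sigma_{t-1}$ and $\det D_{t-1,j}$ has more than doubled since the last update. An update sets $U_h=\min\{1,\tau\|\chi\|^2_{\Sigma_{t-1}^{-1}}\}$. Then, for $j=h-1,\dots,1$, it sets
\[
\hat\mu=D_{t-1,j}^{-1}\sum_{i<t}\frac{\phi_{i,j}F_{j+1}(s_{i,j+1})}{v_{i,j}},\qquad
U_j\leftarrow\min\Big\{U_j,\ \big[\phi^\top\hat\mu+5\gamma\|\phi\|_{D_{t-1,j}^{-1}}\big]_+\Big\}.
\]
The functions $U_{t,j}$ and $F_{t,j}$ are nonincreasing in $t$. They lie in $[0,1]$, because every state has a zero-cost action. The updates use no rewards and no states after step $h$.

\textbf{Step 1: confidence bounds.}
We show that, with probability at least $1-1/n$, for all $t$ and all $j<h$,
\begin{equation}\label{eq:conf}
P_jF_{t,j+1}\le U_{t,j}\le P_jF_{t,j+1}+15\gamma\|\phi\|_{D_{t-1,j}^{-1}} .
\end{equation}

Fix $j$ and drop it from the subscripts. For fixed $F:\mathcal S\to[0,1]$ and $u\in\R^d$, consider the martingale differences
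\[
X_i=\frac{u^\top\phi_i}{v_i}\big(F(s_i')-PF(z_i)\big)\,
\mathbf 1\big\{|u^\top\phi_i|\le v_i,\ PF(z_i)\le v_i\big\},
\]
where $s_i'$ is the next state. They are bounded by $1$, and have conditional variance at most $(u^\top\phi_i)^2/v_i$. The bound $e^x\le1+x+x^2$ on $[-1,1]$ and Ville's inequality give, with probability at least $1-\delta$,
\begin{equation}\label{eq:mart}
\sum_{i\le t}X_i\le\|u\|^2_{D_t}+\log(1/\delta)\qquad\text{for all }t .
\end{equation}

There are $O(Hd\iota)$ updates. Each $U_{t,j}$ is therefore described by $O(Hd\iota)$ vectors and $d\times d$ matrices, of norm polynomial in $dMN$. Let $\epsilon=1/(3\gamma n^2)$. Discretizing these parameters gives an $\epsilon$-net, in the supremum norm, of all possible $F_{t,j+1}$. Its log-size is $O(Hd^3\iota(\iota+\log\gamma))$. Take a union bound over $j$, over this net, and over an $\epsilon$-net of $\{\|u\|\le\gamma\}$. With probability at least $1-1/n$, all the resulting inequalities \eqref{eq:mart} hold with $\log(1/\delta)\le\gamma^2-1$.

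On this event we argue by induction over the updates. At an update before episode $t$, write $F=F_{t,j+1}$, $D=D_{t-1}$ and
\[
S=\sum_{i<t}\frac{\phi_i}{v_i}\big(F(s'_i)-PF(z_i)\big),\qquad\|S\|\le n^2 .
\]
Suppose $S\ne0$. Let $\tilde F$ and $u$ be net points within $\epsilon$ of $F$ and of $\frac\gamma2D^{-1}S/\|S\|_{D^{-1}}$. Then $\|u\|_D\le\gamma$, so $|u^\top\phi_i|\le x_i\le v_i$ for $i<t$. Monotonicity and the induction hypothesis give
\[
P\tilde F(z_i)\le PF_{i,j+1}(z_i)+\epsilon\le U_{i,j}(z_i)+\epsilon\le v_i .
\]
So all the indicators equal one for the pair $(\tilde F,u)$, and \eqref{eq:mart} yields
\[
\tfrac\gamma2\|S\|_{D^{-1}}\le\gamma^2+(\gamma^2-1)+\epsilon n^2+2\gamma\epsilon n^2\le2\gamma^2 .
\]
Writing $PF=\phi^\top\mu$, we obtain $\|\hat\mu-\mu\|_D\le4\gamma+\sqrt d\le5\gamma$. This also holds if $S=0$.

The new term in the minimum defining $U_j$ thus lies between $PF$ and $PF+10\gamma\|\phi\|_{D^{-1}}$. The old $U_j$ is at least $PF$ by monotonicity. Until the next update the weighted matrix stays below $2D$. Since $10\sqrt2\le15$, this proves \eqref{eq:conf}.

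\textbf{Step 2: summing the widths.}
We have $\|\phi_t\|^2_{D_{t-1}^{-1}}\le v_t$, so the first standard fact gives
\[
\sum_t\frac{x_t^2}{v_t}\le\Xi:=2\gamma^2d\log(1+n^2).
\]
Use $x\le av+x^2/(4av)$ with $a=1/(60H)$, insert the definition of $v_t$, and rearrange. This gives
\[
15\sum_tx_{t,j}\le\frac1{2H}\sum_tU_{t,j}(z_{t,j})+CH\Xi .
\]

Let $y_j=\E\sum_tU_{t,j}(z_{t,j})$ and $\bar c_j=\E\sum_tc_j(z_{t,j})$. Because actions are greedy, $\E\sum_tF_{t,j}(s_{t,j})=y_j-\bar c_j$. The failure of \eqref{eq:conf} contributes at most $1$ to $y_j$. Hence
\[
y_j+\bar c_{j+1}\le y_{j+1}+\frac{y_j}{2H}+CH\Xi\qquad(j<h).
\]
Let $Y=\max_jy_j$. Summing from $j$ to $h-1$ gives
\[
y_j+\sum_{i=j+1}^h\bar c_i\le y_h+\frac Y2+CH^2\Xi .
\]
Maximizing over $j$ shows $Y\le2y_h+CH^2\Xi$. The case $j=1$ then reads
\[
(y_1-\bar c_1)+\E K\le2y_h+CH^2\Xi .
\]

We have $U_{t,h}\ge b$. Backward induction with the left side of \eqref{eq:conf} therefore shows that the mean of $F_{t,1}$ under the initial distribution is at least $\Delta$. So $y_1-\bar c_1\ge n\E\Delta-1$. Finally, the two standard facts give
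\[
y_h\le\E\sum_t\min\big\{1,2\tau\|\chi(z_{t,h})\|^2_{\Sigma_{t-1}^{-1}}\big\}\le4\tau\,\E\Gamma .
\]
The lemma follows, since $1+CH^2\Xi\le R_0$ when $C_1$ is large. \qed

\section{Proof of Lemma~\ref{lem:align}}\label{app:align}

Under the conditioning, all $V^m$ and all $\Lambda_{j,f}$ are fixed. Also $\Lambda_j\preceq\Lambda_{j,f}\preceq2NI$.

\textbf{Step 1: the noise.}
Call a random vector in $\R^{dM}$ \emph{regular} if it is the sum of a centered $2$-sub-Gaussian vector and a fixed vector of norm at most $3$. Fixed orthogonal projections preserve regularity. Let $\xi,\xi'$ be independent and regular, let $\Pi$ be a fixed orthogonal projection, and let $x\ge1$. Each of the following holds with probability at least $1-e^{-x}$:
\begin{equation}\label{eq:noise}
\|\Pi\xi\|^2\le C(\rank\Pi+x),\qquad
|\langle\xi,\xi'\rangle|\le C\big(\sqrt{dMx}+x\big).
\end{equation}
The first is the usual norm bound for sub-Gaussian vectors. For the second, apply the first to $\xi$ with $\Pi=I$, and then, conditionally on $\xi$, to the projection of $\xi'$ onto the line through $\xi$.

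The labels $r+V^m(s')$ have independent $2$-sub-Gaussian noise, and $\Lambda_j^{1/2}\Lambda_{j,f}^{-1}\Lambda_j^{1/2}\preceq I$. Therefore
\[
\Lambda_j^{1/2}\big(\hat\theta^{\,m}_{j,f}-\theta^{(j)}_h(V^m)\big)
\]
is a centered $2$-sub-Gaussian vector plus a ridge bias of squared norm at most $4d\lambda$. Stack these vectors over $j$, either for a fixed $m$ or with $m=j$. The result is regular, with bias of norm at most $1/2$. Stacks with different $f$ are independent.

\textbf{Step 2: the score is accurate.}
Condition also on samples $1$ and $2$. This fixes all the subspaces $E_m(\psi)$. Let
\[
L(\psi)=\sum_m\theta_m^\top G_m\big(E_m(\psi)\big)\theta_m .
\]
Then $\hat L(\psi)=\langle y+\xi_3,y+\xi_4\rangle$, where $y$ is fixed with $\|y\|^2=L(\psi)$, and $\xi_3,\xi_4$ are independent and regular. There are $\exp(O(p^3\iota))$ hypotheses. Apply \eqref{eq:noise} with $x=Cp^3\iota$, using the projection onto $y$ for the cross terms. With probability at least $1-1/(2dMN)$,
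\begin{equation}\label{eq:score}
|\hat L(\psi)-L(\psi)|\le\tfrac12L(\psi)+CZ_q\qquad\text{for all }\psi .
\end{equation}
On this event, acceptance implies $\sum_m\beta_m^2=L(\hat\psi)\le2(C_2+C)Z_q$. In all cases $L(\hat\psi)\le8dMN$. This proves (b).

For (a), suppose $q\ge k$. We will find a hypothesis $\psi_\star$ such that $L(\psi_\star)\le CZ_q$ with probability at least $1-1/(2dMN)$, where $C$ does not depend on $C_2$. Then \eqref{eq:score} implies \eqref{eq:test} for large $C_2$.

\textbf{Step 3: choosing the anchors.}
Apply Lemma~\ref{lem:structure}, padding with zeros from $k$ to $q$ coordinates. View the matrices $B^m:=B(V^m)$ as vectors in $\R^p$.

The Kiefer--Wolfowitz theorem \cite[Theorem 21.1]{lattimore2020}, applied in their span, gives probability weights $\nu_i$ on at most $p(p+1)/2\le p^2$ of them, say $B^{m_i}$, with the following property. The matrix $S=\sum_i\nu_iB^{m_i}(B^{m_i})^\top$ has that span as its range, and $(B^m)^\top S^\dagger B^m\le p$ for all $m$. Put $\bar\alpha^m_i=\nu_i(B^{m_i})^\top S^\dagger B^m$. Using Cauchy--Schwarz for the norm bound, we get
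\begin{equation}\label{eq:kw}
B^m=\sum_i\bar\alpha^m_iB^{m_i},\qquad\|\bar\alpha^m\|_1\le\sqrt p .
\end{equation}

Let $\psi_\star$ have these anchors, repeated if necessary. Let its $B_i$ be the net point nearest to $B^{m_i}$. Let its $A$ be the net point nearest to a zero-padded orthonormal basis of $E_\star$. This hypothesis does not depend on the labels. By Definition~\ref{def:rank} and the accuracy of the net,
\begin{equation}\label{eq:approx}
\theta^{(j)}_h(V^m)\in B^mw_j+\col A+\delta_{jm},\qquad
\|\delta_{jm}\|_{\Lambda_j}\le\frac{\sqrt2+1}{\sqrt M}.
\end{equation}

\textbf{Step 4: the coefficients are accurate on average over tasks.}
Define the linear map
\[
T:\R^{d\times q}\to\R^{dM},\qquad T(B)=\big(\Pi_j(\col A)\,\Lambda_j^{1/2}Bw_j\big)_{j\le M}.
\]
Let $\Pi_T$ be the projection onto its range, so $\rank\Pi_T\le p$. By Step 1 and \eqref{eq:approx},
\[
\big(\Pi_j(\col A)\,\Lambda_j^{1/2}\hat\theta^{\,m}_{j,f}\big)_{j\le M}=T(B^m)+\xi^m_f
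\]
with $\xi^m_f$ regular. By \eqref{eq:noise}, with probability at least $1-1/(2dMN)$, for all $m,m'$ and $f\in\{1,2\}$,
\[
\|\Pi_T\xi^m_f\|\le C\sqrt{p\iota},\qquad|\langle\xi^m_1,\xi^{m'}_2\rangle|\le C\iota\sqrt{dM}.
\]

Fix $m$ and a feasible $\alpha$, and let $y(\alpha)=T(B^m-\sum_i\alpha_iB^{m_i})$. The criterion in \eqref{eq:alpha} equals
\[
\Big\langle y(\alpha)+\xi^m_1-\sum_i\alpha_i\xi^{m_i}_1,\ \ y(\alpha)+\xi^m_2-\sum_i\alpha_i\xi^{m_i}_2\Big\rangle .
\]
Since $1+\|\alpha\|_1\le2\sqrt p$, this differs from $\|y(\alpha)\|^2$ by at most
\[
Cp\sqrt\iota\,\|y(\alpha)\|+Cp\iota\sqrt{dM},
\]
simultaneously for all feasible $\alpha$. By \eqref{eq:kw}, the point $\bar\alpha^m$ is feasible and $y(\bar\alpha^m)=0$. Comparing it with the minimizer, we find that $y^m:=y(\alpha^m)$ satisfies
\begin{equation}\label{eq:ym}
\|y^m\|^2\le C\iota\big(p\sqrt{dM}+p^2\big)=CZ_q/p\qquad\text{for every }m .
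\end{equation}

\textbf{Step 5: passing to each task's own continuation value.}
Task $m$ is affected only by block $m$ of $y^m$, and \eqref{eq:ym} alone would allow all the error to sit in that block. However, all the vectors $y^m$ lie in the range of the same map $T$. Let $J_m$ be the projection onto block $m$. Then
\[
\sum_m\|J_my^m\|^2\le\sum_m\|J_m\Pi_T\|_F^2\,\|y^m\|^2\le\rank(\Pi_T)\max_m\|y^m\|^2\le CZ_q .
\]

The space $E_m(\psi_\star)$ contains $\col A$ and the vector $\sum_i\alpha^m_iB_iw_m$. By \eqref{eq:approx}, the $\Lambda_m$-distance from $\theta_m$ to this space is at most
\[
\|J_my^m\|+\|\delta_{mm}\|_{\Lambda_m}+\Big\|\sum_i\alpha^m_i(B^{m_i}-B_i)w_m\Big\|_{\Lambda_m}.
\]
The last term is at most $\sqrt{2Np}/(5dMN)\le M^{-1/2}$. Squaring and summing over $m$ gives $L(\psi_\star)\le CZ_q$. \qed

\section{Proof of Lemma~\ref{lem:correct}}

Drop the index $m$. Write $R=R_q$, $\tau=R/q$, $\rho=64d/q$ and $\Sigma=\Sigma_n$, and let $\chi_t=\chi(z_{t,h})$ in the fifth call. Set $\zeta=\|\tilde\theta-\theta\|^2_\Sigma/\tau$.

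\textbf{The pointwise bound.}
Since $\Lambda^{-1}=\sum_{f\le4}\Lambda_f^{-1}$,
\begin{equation}\label{eq:bsum}
\min\big\{1,\tfrac Rd\|\phi\|^2_{\Lambda^{-1}}\big\}\le b_1+\dots+b_4 .
\end{equation}
The true backup lies in the clipping interval of \eqref{eq:update}. So the error of $Q_h$ is at most $\min\{1,|\phi^\top(\tilde\theta-\theta)|\}$. Where the indicator defining $\chi$ vanishes, the right side of \eqref{eq:bsum} is at least $1$. Elsewhere $\chi=\phi$, and
\[
|\phi^\top(\tilde\theta-\theta)|\le\tau\|\chi\|^2_{\Sigma^{-1}}+\zeta,
\]
so the error is at most $b_5+\zeta$.

\textbf{The information gain.}
The matrix $\Sigma_0'=\lambda I+\rho\Lambda$ exceeds $\Sigma_0$ by a positive semidefinite matrix of rank at most $2q$ and norm at most $2\rho N$. Hence
\[
\Gamma\le\log\frac{\det\Sigma_0'}{\det\Sigma_0}
+\log\frac{\det\big(\Sigma_0'+\sum_t\chi_t\chi_t^\top\big)}{\det\Sigma_0'}
\le Cq\iota+\frac1\rho\sum_t\|\chi_t\|^2_{\Lambda^{-1}} .
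\]
By \eqref{eq:bsum} and the definition of $\chi$, we have $\frac Rd\|\chi\|^2_{\Lambda^{-1}}\le\sum_{f\le4}b_f$. Every policy satisfies $\E_\pi b_f(z_h)\le c(\pi)+\Delta_f$. Since $\tau/\rho=R/(64d)$, it follows that
\[
\tau\,\E\Gamma\le C\iota R+\frac1{16}\E K_5+\frac n{64}\sum_{f\le4}\Delta_f .
\]
Lemma~\ref{lem:explore} gives $\E[n\Delta_5+K_5]\le8\tau\E\Gamma+R_0$. Substituting and rearranging,
\begin{equation}\label{eq:gain}
\tau\,\E\Gamma+\E[n\Delta_5+K_5]\le C\Big(\iota R+n\sum_{f\le4}\Delta_f\Big).
\end{equation}

\textbf{The estimation error.}
Each $\chi_t$ is either zero or the true feature. Therefore
\[
\tilde\theta-\theta=\Sigma^{-1}\Big(\sum_t\chi_t\eta_t-\Sigma_0\theta\Big),
\]
where, given the visited pairs, the label noises $\eta_t$ are independent and centered with variance at most $4$. Given those pairs,
\[
\E\|\tilde\theta-\theta\|^2_\Sigma\le4\tr\big(\Sigma^{-1}(\Sigma-\Sigma_0)\big)+\|\theta\|^2_{\Sigma_0}\le4\Gamma+\rho\beta^2+1 .
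\]
Since $R\ge q\sqrt N$, we have $n\le\tau^2$. Thus
\[
\E[n\zeta]\le4\tau\,\E\Gamma+\frac{64Nd\,\beta^2}R+\tau .
\]
Together with \eqref{eq:gain}, this proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Suboptimality gaps are nonnegative, so we may bound the regret of running all phases to completion. That run has at least $N$ episodes. Let $q_\star$ be the least element of $\mathcal Q$ with $q_\star\ge k$. Then
\[
R_\star:=R_{q_\star}\le2\min\{d,k\kappa\}\sqrt N+R_0 .
\]

\textbf{Step 1: the cost of one backward step.}
Fix a phase $l$ and a step $h$. Let $S^{(m)}_{l,h}$ be $n\zeta$ plus the sum of $n\Delta+K$ over all calls made by task $m$ at this step, including those for rejected guesses.

A Stage I call has $\Gamma\le Cd\iota$. By Lemma~\ref{lem:explore} it contributes at most $C\iota R_q$ in conditional expectation.

If $q\in\mathcal Q$ and $q<d$, then $\kappa<d$, which forces $M>d^3$. Consequently
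\[
\frac{dZ_q}M=\iota q^2\Big(\frac{d^{7/2}}{\sqrt M}+\frac{d^4q}M\Big)\le2\iota q^2\kappa^2\le\frac{2\iota R_q^2}N .
\]
If $q=d$, then all $\beta_m$ vanish. Lemmas~\ref{lem:align}(b) and~\ref{lem:correct} now give
\begin{equation}\label{eq:step}
\frac1M\sum_m\E S^{(m)}_{l,h}\le C\iota\sum_{q\in\mathcal Q}\Pr(q\text{ is tried})\,R_q=\Ot(R_\star).
\end{equation}
For the last step, Lemma~\ref{lem:align}(a) shows that a guess $q>q_\star$ is tried with probability at most $1/(dMN)$, and $R_q\le dR_\star$.

\textbf{Step 2: estimated gaps track true gaps.}
Fix a task and drop its index. Let
\[
\hat g_l(\pi)=\E_\pi\sum_h\big(V_h(s_h)-Q_h(z_h)\big),
\]
using the functions available at the start of phase $l$. The cost in that phase is $c(\pi)=\hat g_l(\pi)/(80H)$. For the functions computed during phase $l$, let
\[
\mathrm{Err}(\pi)=\E_\pi\sum_h(Q_h-\Bel_hV_{h+1})(z_h).
\]
Lemma~\ref{lem:correct} and the definition of $\Delta$ give, for all $\pi$,
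\[
|\mathrm{Err}(\pi)|\le5Hc(\pi)+\varepsilon_l=\tfrac1{16}\hat g_l(\pi)+\varepsilon_l,
\qquad\varepsilon_l:=2^{-l}\sum_hS_{l,h}.
\]

Set $\sigma_0=1$ and $\sigma_{l+1}=\sigma_l/4+4\varepsilon_l$. We claim that, for all $l$ and $\pi$,
\begin{equation}\label{eq:gaps}
g(\pi)\le2\hat g_l(\pi)+\sigma_l,\qquad\hat g_l(\pi)\le2g(\pi)+\sigma_l .
\end{equation}
This is clear for $l=0$. If it holds for $l$, then $|\mathrm{Err}(\pi)|\le g(\pi)/8+\sigma_l/16+\varepsilon_l$.

By telescoping, $\hat g_{l+1}(\pi)+\mathrm{Err}(\pi)$ equals the mean of $V_1$ under the initial distribution minus the expected return of $\pi$. So $g-\hat g_{l+1}-\mathrm{Err}$ takes the same value at every policy. Compare $\pi$ first with an optimal policy, for which $g=0$. Then compare it with a greedy policy $\hat\pi$, for which $\hat g_{l+1}=0$. This gives
\begin{align*}
g(\pi)&\le\hat g_{l+1}(\pi)+\tfrac18g(\pi)+\tfrac18\sigma_l+2\varepsilon_l,\\
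\hat g_{l+1}(\pi)&\le\tfrac98g(\pi)-\tfrac78g(\hat\pi)+\tfrac18\sigma_l+2\varepsilon_l .
\end{align*}
These inequalities imply \eqref{eq:gaps} for $l+1$.

\textbf{Step 3: summation.}
Phase $l$ has at most $CH\iota2^l$ episodes. By \eqref{eq:gaps}, the regret of the task in this phase is at most
\[
160H\sum_hS_{l,h}+CH\iota\,2^l\sigma_l .
\]
The recursion for $\sigma_l$ gives $\sum_l2^l\sigma_l\le2+16\sum_{l,h}S_{l,h}$. So the total regret of the task is at most $CH\iota\big(1+\sum_{l,h}S_{l,h}\big)$. There are $O(H\iota)$ pairs $(l,h)$. Averaging over tasks and using \eqref{eq:step} gives $\Regret(N)=\Ot(H^2R_\star)$, which is the stated bound. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We adapt the construction of \cite{wang2021} so that the transitions reveal nothing about the task.

\textbf{The class.}
Let $\mathcal A=\{1,\dots,d-1\}$. Choose unit vectors $v_a$ in dimension $O(\log d)$ with $|\langle v_a,v_{a'}\rangle|\le1/7$ for $a\ne a'$. Normalized random sign vectors have this property with positive probability. Put
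\[
u(a,a')=\frac{2+7\langle v_a,v_{a'}\rangle}9 .
\]
Then $u(a,a)=1$, and $u(a,a')\in[1/9,1/3]$ for $a\ne a'$.

The states are an initial state $0$, the elements of $\mathcal A$, and an absorbing state $\bot$. Action $a$ leads from $s$ to state $a$ with probability $t(s,a)$, and otherwise to $\bot$, where
\[
t(0,a)=\tfrac13,\qquad t(s,a)=u(s,a)\ \ \text{for } s\in\mathcal A\setminus\{a\},\qquad t(a,a)=t(\bot,a)=0 .
\]
A task is indexed by a secret $a_\star\in\mathcal A$. Let $\epsilon=\frac12\sqrt{(d-1)/N}$ and $\nu=\max_{a\ne a_\star}u(a,a_\star)^2$. The mean rewards are
\[
r_H(s,a)=\epsilon\,t(s,a)\,u(a,a_\star),\qquad
r_h(s,a)=\epsilon(1-\nu)\,t(s,a)\,\mathbf 1\{a=a_\star\}\quad(h<H),
\]
and the noise is standard Gaussian. The means lie in $[0,\epsilon/3]\subseteq[0,1/H]$. This is a linear MDP with features $t(s,a)e_a+(1-t(s,a))e_d\in\R^d$.

\textbf{The optimal values.}
We claim that $Q^*_h(s,a)=\epsilon\,t(s,a)u(a,a_\star)$ for every $h$. This holds at step $H$. Suppose it holds at step $h+1$. In a state $s\in\mathcal A\setminus\{a_\star\}$, action $a_\star$ has value $\epsilon u(s,a_\star)\ge\epsilon/9$, and every other action has value at most $\epsilon/9$. So $V^*_{h+1}(s)=\epsilon u(s,a_\star)$. Also $V^*_{h+1}(a_\star)=\epsilon\nu$ and $V^*_{h+1}(\bot)=0$. The Bellman equation then gives the claim at step $h$.

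All optimal $Q$-functions thus lie in the span of $t(s,a)$ and the coordinates of $t(s,a)v_a$. This span has dimension $O(\log d)$.

\textbf{The regret.}
Draw the $M$ secrets independently and uniformly. A learner facing one task can simulate the others, so it suffices to bound the Bayes regret of one task.

Let $\mathbb P_0$ be the law of the history when all mean rewards are zero. Under any policy, the state at step $h$ differs from $\bot$ with probability at most $3^{1-h}$. A nonzero mean reward requires a state other than $\bot$, and either the action $a_\star$ or the step $H$. Averaging over the secret,
\[
\E_{a_\star}\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{a_\star})
\le\frac{\epsilon^2N}{18}\Big(\frac{3}{2(d-1)}+3^{1-H}\Big)\le\frac1{28}.
\]
By Pinsker's inequality, the expected fraction of episodes that begin with $a_\star$ is at most $1/(d-1)+\sqrt{1/56}\le0.64$. Any other first action loses at least $\frac\epsilon3\cdot\frac23$. The regret is therefore at least
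\[
0.36\cdot\tfrac29\,\epsilon N=\tfrac1{25}\sqrt{(d-1)N}. \qquad\qed
\]

\end{document}
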